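# Spatial Envelope with an Unknown Stationary Correlation: Which Sampling Designs Allow the Parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatial envelope splits a multivariate spatial response into a material and an immaterial part, and it is fitted under a parametric correlation function. We determine the designs on which it can still be estimated at the parametric rate when the correlation function is unknown. The model is Gaussian and separable, with fixed numbers of responses and covariates, a known envelope dimension, and immaterial eigenvalues that exceed the material ones by a fixed relative gap. Root-$n$ estimation, uniformly over all stationary correlation functions that are nonsingular on the sites, is possible if and only if the $n$ sites form of order $n^3$ parallelograms. Isotropy, mixing, smoothness and eigenvalue bounds are not imposed on the correlation. For every design, the cost of not knowing the correlation is bounded above and below by powers of one combinatorial quantity, up to logarithms. The cost is bounded on a grid. On $b$ generically placed parallel transects it is of order $b$. For sites drawn from a density, no estimator is uniformly consistent.

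## 1 Introduction

Monitoring networks, soil surveys and remote sensing all record several responses at each of $n$ locations. The envelope model of Cook, Li and Chiaromonte (2010) makes a regression for such responses more efficient by finding a subspace outside of which the variation is immaterial. Rekabdarkolaee, Wang, Naji and Fuentes (2020) carried it over to spatial data through the separable covariance

$$\operatorname{Cov}\{\epsilon(s),\epsilon(t)\}=V\rho(s-t).\tag{1}$$

The envelope is a reducing subspace of $V$, and $\rho$ is taken from a parametric family. Their simulations compare a full grid with sites chosen at random from a finer grid, and find little difference. They leave open the cost of misspecifying $\rho$.

Later work treats predictor envelopes (May and Rekabdarkolaee, 2022) and richer covariance models (Krock, 2026), again with a specified form of dependence. The danger of ignoring dependence goes back to Yule (1926), and Furrer (2005) studies its effect on the sample covariance of a spatial field. Franks, Oliveira, Ramachandran and Walter (2021) show that one Kronecker factor cannot be estimated consistently from a single sample when the other factor is unrestricted. Stationarity lies between a parametric model and no restriction. How much it restricts the correlation matrix depends on the coincidences among the differences of the sites. Such coincidences also matter in the estimation of Toeplitz matrices from replicated samples (Eldar, Li, Musco and Musco, 2020). Here there is one realization and $\rho$ is a nuisance.

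We show that the cost of an unknown $\rho$ is governed by the additive structure of the design. Under the assumptions of Section 2, the parametric rate is attainable exactly when a positive proportion of the triples of sites can be completed to a parallelogram within the design. Equivalently, a positive proportion of the sites must lie densely in a generalized arithmetic progression of bounded rank. The results are nonasymptotic, so they apply to fixed and increasing domains alike.

The upper bound never estimates $\rho$. It uses a polynomial of very high degree in the data that has low degree along every sinusoid. The lower bound hides a change of $V$ behind sinusoids with random frequencies.

Section 2 reviews the model and Section 3 constructs the estimator. Section 4 states the main results, Section 5 applies them to common designs, and Section 6 discusses their limits. The proofs are in the Appendix.

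## 2 Brief Review of the Spatial Envelope

Let $S\subset\mathbb R^d$ be a set of $n$ sites. We observe

$$Y(s)=\alpha+\beta X(s)+\epsilon(s),\qquad s\in S,$$

where $Y(s)\in\mathbb R^r$ and the covariates $X(s)\in\mathbb R^p$ are fixed and arbitrary, with $p\ge1$. The envelope is the smallest reducing subspace of $V$ containing $\operatorname{span}(\beta)$. If $\Gamma_1$ and $\Gamma_0$ are orthonormal bases of the envelope and its complement, then

$$\beta=\Gamma_1\eta,\qquad V=\Gamma_1\Omega_1\Gamma_1^T+\Gamma_0\Omega_0\Gamma_0^T .$$

The target is the projection $P=\Gamma_1\Gamma_1^T$. We assume the following throughout.

* **(A1)** The errors are centered and Gaussian with covariance (1), and $V$ is positive definite. The envelope dimension $u$ is known, with $1\le u<r$.
* **(A2)** For a fixed $\gamma\in(0,1)$, we have $\lambda_{\min}(\Omega_0)-\lambda_{\max}(\Omega_1)\ge\gamma\|V\|$.
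* **(A3)** The correlation is $\rho(h)=\tau1\{h=0\}+(1-\tau)\rho_c(h)$, where $0\le\tau\le1$ and $\rho_c$ is any continuous correlation function on $\mathbb R^d$. The matrix $R=\{\rho(s-t)\}_{s,t\in S}$ is nonsingular.

Condition (A2) describes the case of large immaterial variation, in which envelopes give their main gains. Define the *price* of the design by

$$\Pi(S)=n\,\inf_{\hat P}\ \sup_{\alpha,\beta,V,\rho}E\|\hat P-P\|_F^2 .$$

Let $\Pi_{\rm nug}(S)\le\Pi(S)$ be the same quantity when the nugget is restricted to $\tau\ge1/2$. For known $\rho$ the minimax risk is of order $1/n$, so the price is, up to a constant, the factor lost by not knowing $\rho$. The positive constants $c$ and $C$ depend only on $r$, $p$ and $\gamma$, and may change from line to line.

**Sinusoids.** A *character* is a homomorphism $\chi$ from the group generated by $S$ to the unit circle. We also regard it as the vector $\{\chi(s)\}_{s\in S}$, and call $\operatorname{Re}\chi$ and $\operatorname{Im}\chi$ *sinusoids*. The characters form a compact group. Under its Haar measure, $E\chi(h)=1\{h=0\}$. By the theorems of Bochner and Carathéodory, every $R$ in (A3) is a finite convex combination

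$$R=\sum_j\mu_j\operatorname{Re}(\chi_j\chi_j^*).\tag{2}$$

Conversely, the characters $e^{i\omega^Ts}$ are dense among all characters, by Kronecker's theorem. Gaussian laws are continuous in total variation at a nonsingular covariance. Lower bounds may therefore use arbitrary characters.

## 3 New Estimator

Let $\mathcal X\subset\mathbb R^S$ be spanned by the intercept and the covariates. Call $D:\mathbb R^S\to[0,\infty)$ a *scale statistic* if

$$D(ay+x)=|a|D(y)\qquad(a\in\mathbb R,\ x\in\mathcal X).$$

Let $Y_j\in\mathbb R^S$ be the $j$th response. Using the polarization device of Gnanadesikan and Kettenring (1972), put

$$\hat V_{jk}=\tfrac14\{D(Y_j+Y_k)^2-D(Y_j-Y_k)^2\}.\tag{3}$$

Let $\hat P$ project onto the eigenvectors of the $u$ smallest eigenvalues of $\hat V$. Any preliminary estimator $\tilde\beta$ then gives $\hat P\tilde\beta$, which differs from the known-envelope estimator $P\tilde\beta$ by at most $\|\hat P-P\|\|\tilde\beta\|$.

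Modulo $\mathcal X$, every linear combination of the responses is a multiple of an $N(0,R)$ vector. So (3) estimates a multiple of $V$ whenever $D$ concentrates under $N(0,R)$. The residual standard deviation does not concentrate uniformly, because a single sinusoid may dominate $R$.

Instead we take $D=|F|^{1/L}$, where $F$ is a homogeneous polynomial of degree $L$. For $T\subset S$ and $m\ge2$, write $mT=\{s_1+\dots+s_m:s_i\in T\}$. We require $F$ to depend only on the values on $T$, to be invariant under translation by $\mathcal X$, and to solve the linear equations

$$\sum_{\substack{s_1,\dots,s_m\in T\\ s_1+\dots+s_m=h}}\frac{\partial^mF}{\partial y(s_1)\cdots\partial y(s_m)}=0,\qquad h\in mT.\tag{4}$$

These equations force $F$ to have degree at most $2m-2$ along every sinusoid. When $mT$ is small there are few equations, and $L$ can be of order $|T|$. No single sinusoid then has much influence on $D$, whatever its variance.

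On a full grid there is an explicit alternative. In grid coordinates, choose $B_1+B_2\subset S$ with $|B_1|\ge(p+2)|B_2|$ and $|B_2|$ of order $n$. Set $H(y)=\{y(a+b)\}_{a\in B_1,b\in B_2}$. Let $Q$ project onto the orthogonal complement of the columns of all $H(x)$, $x\in\mathcal X$. Then one may use

$$F(y)=\det\{H(y)^TQH(y)\}.\tag{5}$$

This is verified in Section 7.2.

## 4 Theoretical Properties

**Lemma 1.** *Let $F$ be a nonzero homogeneous polynomial of degree $L\ge1$ on $\mathbb R^T$. Suppose it has degree at most $\nu$ on every line parallel to a sinusoid. If $y\sim N(0,R)$ with $R$ as in (A3), then*

$$\operatorname{Var}\{L^{-1}\log|F(y)|\}\le C\nu^2|T|/L^2 .$$

**Lemma 2.** *Let $|T|\ge2(p+1)$, $m\ge2$ and $g=(|mT|/|T|)^{1/(m-1)}$. Then (4) has a nonzero homogeneous $\mathcal X$-invariant solution of degree $L\ge|T|/(96g)$. It has degree at most $2m-2$ on every line parallel to a sinusoid.*

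These lemmas give our general upper bound.

**Proposition 1.** *For every nonempty $T\subset S$ and every $m\ge2$,*

$$\Pi(S)\le C\,\frac{n}{|T|}\,m^2\left(\frac{|mT|}{|T|}\right)^{2/(m-1)} .$$

With a nugget, a convex scale statistic can do better. Write $\hat\ell(\chi)=\sum_s\ell(s)\chi(s)$.

**Proposition 2.** *Let $T\subset S$ be nonempty. Suppose the characters $\chi_1,\dots,\chi_N$ satisfy $\sup_\chi|\hat\ell(\chi)|\le B\max_j|\hat\ell(\chi_j)|$ for all $\ell\in\mathbb R^T$. Then*

$$\Pi_{\rm nug}(S)\le CB^2\,\frac n{|T|}\log\Big(2+\frac N{|T|}\Big).$$

For the lower bound, let $\varphi(\chi)=n^{-1}\sum_{s\in S}\chi(s)$, with $\chi$ drawn from Haar measure.

**Proposition 3.** *For an integer $q_0\ge3$ and a real $M\ge1$, put*

$$J=q_0^{2r+2}\Big\{\frac nM+\frac{n^2}{M^2}\sum_{q>q_0}\frac{(rq_0M)^q}{q!}E|\varphi|^q\Big\}.$$

*For every estimator there is a parameter value with $\tau\ge1/2$ at which $\|\hat P-P\|_F^2\ge c/(1+J)$ with probability at least $1/4$.*

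Now define the normalized additive energy

$$A(S)=n^{-3}\,\#\{(s_1,s_2,s_3,s_4)\in S^4:s_1+s_2=s_3+s_4\}.$$

It is the probability that three sites, chosen independently and uniformly from $S$, have the fourth vertex of their parallelogram in $S$. Degenerate parallelograms are counted, so $1/n\le A(S)\le1$.

**Theorem 1.** *Under (A1)–(A3), there is an absolute constant $C_0$ such that, for every design and all covariates,*

$$c\,\{1+\log(1/A(S))\}\ \le\ \Pi_{\rm nug}(S)\ \le\ \Pi(S)\ \le\ C\,A(S)^{-C_0}.$$

**Corollary 1.** *Under (A1)–(A3), the following are equivalent for a sequence of designs $S_n$ with $n$ sites.*

1. *There are estimators for which $\sqrt n\|\hat P-P\|_F$ is bounded in probability, uniformly over the model.*
2. *The same holds over the submodel $\tau\ge1/2$.*
3. *$\inf_nA(S_n)>0$.*
4. *A proportion of $S_n$ bounded away from zero lies in a progression $\{v_0+\sum_{i\le D}j_iv_i:0\le j_i<N_i\}$ for which $D$ and $n^{-1}\prod_iN_i$ are bounded.*

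Section 5 shows that both logarithmic and polynomial dependence on $A(S)$ occur. A different quantity is therefore needed to measure large prices. Call a set of sites *free* if no two distinct subsets of the same size have the same sum. Let $k(S)$ be the least number of free sets into which $S$ can be partitioned. Free sets are an affine version of the quasi-independent sets of harmonic analysis (Pisier, 1983).

**Theorem 2.** *Under (A1)–(A3), for every design with $n\ge2$ and $k=k(S)$,*

$$\frac{c\,(n/k)^{1/2}}{(\log n)^{2r+3}}\le\Pi_{\rm nug}(S)\le\Pi(S)\le C\,(n/k)^2\log^4n .$$

*Moreover, $\Pi_{\rm nug}(S)\le C(n/k)\log^2n$. In either class, the minimax risk along a sequence of designs is $n^{-1+o(1)}$ if and only if $k=n^{1-o(1)}$.*

The lemmas and propositions are proved in Sections 7.1–7.5, and the theorems and corollary in Sections 7.6 and 7.7.

## 5 Application to Common Designs

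A *grid* is the image of $\prod_{i\le d}\{0,\dots,N_i-1\}$ under an invertible affine map. Its mesh plays no role.

**Theorem 3.** *Assume (A1)–(A3). Constants written $C_d$ may also depend on $d$.*

*(a) If $S$ contains a proportion $\delta$ of the points of a grid and no other sites, then*

$$\Pi(S)\le C_d\{1+\log(1/\delta)\}^2,\qquad \Pi_{\rm nug}(S)\le C_d\{1+\log(1/\delta)\}.$$

*If $S$ is a uniformly random subset of that size and $\delta\ge1/n$, then $E\,\Pi_{\rm nug}(S)\ge c\{1+\log(1/\delta)\}$.*

*(b) Let $S=\{t_i+jv:1\le i\le b,\ 0\le j<l\}$, where $t_1,\dots,t_b,v$ are linearly independent over $\mathbb Q$. Then $2/(3b)\le A(S)\le2/b$ and $cb\le\Pi(S)\le Cb$.*

*(c) If the sites are drawn from a joint Lebesgue density, then $\Pi(S)\ge cn$ almost surely.*

Part (a) covers both types of design used by Rekabdarkolaee et al. (2020). The full grid costs a constant factor. In the nugget class, random thinning to density $\delta\ge1/n$ costs on average a factor of exact order $1+\log(1/\delta)$.

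By part (b), any number of generically placed transects gives the same minimax rate as one of them. Part (c) includes uniformly scattered sites and continuously jittered grids. On these designs the minimax risk stays bounded away from zero.

## 6 Conclusion

In the Gaussian separable envelope model with an eigenvalue gap, stationarity can replace a parametric correlation model at no cost in rate exactly on the designs rich in parallelograms. Among the designs of Section 5, a grid therefore gives a protection against misspecification that scattered sites lack.

The results have several limits. The lower bounds are worst-case statements in which $\rho$ may be anisotropic and may depend on the design. They make no claim about the isotropic subclass, and they do not conflict with simulations under a correctly specified Matérn model. Outside the setting of (5), the polynomial $F$ comes from a linear system that can be exponentially large, and we give no efficient algorithm for it. Finally, the exponents in Theorem 2 do not match, and we have not determined the best ones.

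## 7 Appendix: Proofs of the Theoretical Results

### 7.1 Proof of Lemma 1

**One dimension.** Let $\xi\sim N(0,1)$ and $a\in\mathbb C$. The ratio $|\xi-a|/(1+|a|)$ is at most $1+|\xi|$. Its reciprocal is at most $1+(1+|\xi|)/|\xi-\operatorname{Re}a|$. Hence its logarithm has a second moment bounded uniformly in $a$. Factoring a nonzero polynomial $\pi$ of degree at most $\nu$ gives

$$\operatorname{Var}\log|\pi(\xi)|\le C\nu^2.\tag{6}$$

**Resampling along a frame.** Let $z$ be a standard Gaussian vector. Suppose unit vectors $w_j$ and weights $c_j>0$ satisfy $\sum_jc_jw_jw_j^T=I$. Then every square-integrable $f(z)$ satisfies

$$\operatorname{Var}f\le\sum_jc_j\,E\operatorname{Var}\{f\mid(I-w_jw_j^T)z\}.\tag{7}$$

This is a variance form of the geometric Brascamp–Lieb inequality; compare Barthe et al. (2011).

To prove it, expand $f$ in Wiener chaos. Conditioning on $(I-ww^T)z$ acts on the kernel of order $q\ge1$ as the projection $(I-ww^T)^{\otimes q}$. Moreover,

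$$I-(I-ww^T)^{\otimes q}\succeq ww^T\otimes I^{\otimes(q-1)}.$$

Summing with the weights $c_j$ gives the identity on the right. This proves (7) on each chaos, and hence in general.

**Conclusion.** Restrict $R$ to $T$. By (2), $R=\sum_jv_jv_j^T$, where each $v_j$ is a nonzero multiple of a sinusoid. Put $c_j=\|R^{-1/2}v_j\|^2$ and $w_j=R^{-1/2}v_j/\sqrt{c_j}$. Then $\sum c_jw_jw_j^T=I$ and $\sum c_j=|T|$.

The function $f(z)=\log|F(R^{1/2}z)|$ is square-integrable. Indeed, after a rotation the polynomial has a nonzero constant leading coefficient in its first variable, and its roots grow at most polynomially in the others. On almost every line parallel to $w_j$, the polynomial is nonzero and has degree at most $\nu$. Thus (6) and (7) give $\operatorname{Var}f\le C\nu^2|T|$. ∎

### 7.2 Proof of Lemma 2

We use the classical duality between polynomials and differential operators (Emsalem and Iarrobino, 1995), and a Hilbert series estimate in the manner of Fröberg (1985).

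Put $w=|T|-p-1\ge|T|/2$ and $N=|mT|\ge w$. Choose a matrix $Z$ with $w$ independent columns orthogonal to the restriction of $\mathcal X$ to $T$. We seek $F(y)=f(Z^Ty)$. The operators in (4) act on $f$ as $N$ forms of degree $m$ in the ring $\mathcal D=\mathbb R[\partial_1,\dots,\partial_w]$. Let $\mathfrak a$ be the ideal they generate, and put

$$\mathcal H(t)=\sum_j\dim(\mathcal D/\mathfrak a)_j\,t^j.$$

Dividing a graded ring $\mathcal B$ by one form of degree $m$ leaves dimension at least $\dim\mathcal B_j-\dim\mathcal B_{j-m}$ in degree $j$. For $0<t<1$, the value of the Hilbert series is therefore multiplied by at least $1-t^m$. Hence

$$\mathcal H(t)\ge(1-t^m)^N(1-t)^{-w}.$$

Take $t=\frac18(w/N)^{1/(m-1)}$, so that $Nt^m\le wt/8$. If the quotient has a finite top degree $L'$, then

$$\mathcal H(t)\le4^{L'}\mathcal H(t/4)\le4^{L'}(1-t/4)^{-w}.$$

Comparing the two bounds gives

$$L'\log4\ge\tfrac34wt-2Nt^m\ge\tfrac12wt.$$

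So the quotient is nonzero in degree $L=\lceil wt/3\rceil$, and $L\ge|T|/(96g)$.

The pairing between operators and polynomials of degree $L$ is nondegenerate. Some nonzero form $f$ of degree $L$ is therefore annihilated by $\mathfrak a_L$. If $L\ge m$, applying a generator to $f$ gives a form of degree $L-m$ whose derivatives of that order all vanish, so it is zero. If $L<m$, it is zero automatically. This proves (4).

Let $\partial_\chi=\sum_{s\in T}\chi(s)\,\partial/\partial y(s)$. Multiplying (4) by $\chi(h)$ and summing over $h$ gives $\partial_\chi^mF=0$. The same holds for $\bar\chi$. By the binomial theorem, $(\partial_\chi\pm\partial_{\bar\chi})^{2m-1}F=0$, which is the degree bound. ∎

**Verification of (5).** The polynomial is $\mathcal X$-invariant and homogeneous of degree $2|B_2|$. For a sinusoid $v$, the matrix $H(v)$ has rank at most two. Each minor of $QH(y+tv)$ thus has degree at most two in $t$, and the Cauchy–Binet formula gives $\nu\le4$.

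To see that $F\ne0$, take $y(s)=\sum_{j\le|B_2|}z_j^s$ with $z_j\in(0,\infty)^d$. Then $H(y)=Z_1Z_2^T$, where $Z_i=(z_j^a)_{a\in B_i,j}$. Distinct monomials are linearly independent, and $\operatorname{rank}Q\ge|B_2|$. For generic $z_j$, both $QZ_1$ and $Z_2$ therefore have full column rank. Lemma 1 now bounds the variance of $\log D$ by $C_d/n$.

### 7.3 Proof of Proposition 1

Suppose that a scale statistic $D$ has, for each admissible $R$, a number $\sigma_R>0$ such that

$$E\min\{1,(D(y)/\sigma_R-1)^2\}\le\varepsilon^2,\qquad y\sim N(0,R).\tag{8}$$

We claim that (3) then gives $E\|\hat P-P\|_F^2\le C\varepsilon^2$.

For each nonzero $a=e_j\pm e_k$, the variable $D(\sum_ia_iY_i)/(a^TVa)^{1/2}$ has the law of $D(y)$. Let $\Delta$ be the largest relative deviation of these variables from $\sigma_R$. Then $E\min(1,\Delta^2)\le C\varepsilon^2$. On $\{\Delta\le1\}$, polarization gives

$$\|\sigma_R^{-2}\hat V-V\|_F\le C\Delta\|V\|.$$

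The Davis–Kahan theorem (Yu, Wang and Samworth, 2015) bounds $\|\hat P-P\|_F$ by $2^{3/2}$ times this error divided by the eigenvalue gap of $V$. Since the loss is bounded, (A2) proves the claim.

If $|T|\ge2(p+1)$, take $D=|F|^{1/L}$ from Lemma 2 and $\sigma_R=\exp E\log D(y)$. We have $\min\{1,(e^x-1)^2\}\le Cx^2$. So Lemma 1 gives (8) with $\varepsilon^2=Cm^2g^2/|T|$. If $|T|<2(p+1)$, the proposition follows from $\Pi(S)\le Cn$. ∎

### 7.4 Proof of Proposition 2

Again we may assume $|T|\ge2(p+1)$. Let $W\subset\mathbb R^T$ be the orthogonal complement of the restriction of $\mathcal X$. Its dimension $w$ is at least $\max(2,|T|/2)$. Define

$$D(y)=\sup\{\ell^Ty:\ell\in W,\ \sup_\chi|\hat\ell(\chi)|\le1\}.$$

This is a scale statistic. By (2), each feasible $\ell$ has $\ell^TR\ell\le1$. The Gaussian Poincaré inequality gives $\operatorname{Var}D(y)\le1$. Since $R\succeq I/2$, convexity gives $ED(y)\ge ED(z)/\sqrt2$, where $z$ is standard Gaussian on $W$.

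We bound $ED(z)$ by the method of Gluskin (1989). Let $\mathcal K\subset W$ be the intersection of the $2N$ slabs $|\ell^Tv|\le a|T|^{1/2}$, where $v$ runs over the real and imaginary parts of the $\chi_j$. By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. For $a^2=C\log(2+N/|T|)$ with $C$ large,

$$\Pr(z\in\mathcal K)\ge(1-e^{-a^2/2})^{2N}\ge e^{-w/100}.$$

The function $\operatorname{dist}(z,\mathcal K)$ is 1-Lipschitz and vanishes on $\mathcal K$. Gaussian concentration bounds its squared mean by $w/50$. Its second moment is therefore at most $w/50+1\le0.52w$. Evaluating at the point of $\mathcal K$ nearest to $z$ gives

$$E\sup_{\ell\in\mathcal K}\ell^Tz\ge E\{\|z\|^2-\|z\|\operatorname{dist}(z,\mathcal K)\}\ge w/4 .$$

Every element of $\mathcal K/(aB\sqrt{2|T|})$ is feasible, so $ED(y)\ge c|T|^{1/2}/(aB)$. Thus (8) holds with $\sigma_R=ED(y)$ and $\varepsilon^2=Ca^2B^2/|T|$. ∎

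### 7.5 Proof of Proposition 3

The proof adapts moment matching, as used for example by Cai and Low (2011), to the score of a Poisson mixture.

**Step 1: the prior.** Put $K=n/M$ and $\vartheta=1/(100K)$. Let $N$ be Poisson with mean $K$. Take independent Haar characters $\chi_j$, independent standard Gaussian vectors $\zeta_j=(x_j,y_j)\in\mathbb R^r\times\mathbb R^r$, and an independent standard Gaussian $n\times r$ matrix $G$. Set

$$U=G+\sum_{j\le N}Z_j,\qquad Z_j=\sqrt\vartheta\,\{(\operatorname{Re}\chi_j)x_j^T+(\operatorname{Im}\chi_j)y_j^T\}.$$

Given $N$ and the characters, $UV^{1/2}$ is an error matrix of the form (1). Its response covariance is $(1+\vartheta N)V$, which has the same envelope as $V$. Its nugget is $1/(1+\vartheta N)$. By Markov's inequality, the nugget is at least $1/2$ with probability at least $0.99$.

Let $U_t$ be $U$ with its first column multiplied by $e^t$. We will show that

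$$\operatorname{TV}(U,U_t)\le C|t|\sqrt J.\tag{9}$$

The score of the underlying Gaussian variables for this scaling is $\Sigma_G+\Sigma_Z$, where

$$\Sigma_G=\|G_1\|^2-n,\qquad \Sigma_Z=\sum_{j\le N}(x_{j1}^2+y_{j1}^2-2),$$

and $G_1$ is the first column of $G$. For bounded measurable $f$,

$$Ef(U_t)-Ef(U)=\int_0^tE\{f(U_{t'})(\Sigma_G+\Sigma_Z)\}\,dt' .$$

Each $U_{t'}$ is a function of $U$, and $E\Sigma_Z^2=4K$. It therefore suffices to prove $|E\{f(U)\Sigma_G\}|\le C\sqrt J$ whenever $|f|\le1$.

**Step 2: a function with prescribed moments.** We construct a bounded function $h$ on $\mathbb R^{2r}$, supported in $\{\|\zeta\|^2\le18rq_0\}$, such that $Eh(\zeta)^2\le Cq_0^{2r+2}$ and

$$E\{h(\zeta)\pi(\zeta)\}=(\partial_{x_1}^2+\partial_{y_1}^2)\pi(0)\quad\text{whenever }\deg\pi\le q_0.\tag{10}$$

First let $\pi$ be a polynomial in one variable of degree at most $q_0$, with norms taken under $N(0,1)$. The orthonormal Hermite polynomials satisfy $|H_j(0)|\le1$ and $H_j''=\sqrt{j(j-1)}H_{j-2}$. Hence

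$$|\pi(0)|\le\sqrt{q_0+1}\,\|\pi\|_2,\qquad|\pi''(0)|\le q_0\sqrt{q_0+1}\,\|\pi\|_2 .$$

Hypercontractivity gives $\|\pi\|_4^2\le3^{q_0}\|\pi\|_2^2$. By Cauchy–Schwarz, the region $|\xi|>3\sqrt{q_0}$ carries a fraction at most $\sqrt2\,3^{q_0}e^{-9q_0/4}<1/2$ of $\|\pi\|_2^2$.

By the Riesz representation theorem, $\pi(0)$ and $\pi''(0)$ are represented by polynomials $h_0$ and $h_2$ cut off at $|\xi|=3\sqrt{q_0}$. Their squared norms are at most $2(q_0+1)$ and $2q_0^2(q_0+1)$. Form the product over the $2r$ coordinates with $h_2$ in coordinate $x_1$ and $h_0$ elsewhere. Add the corresponding product with $h_2$ in coordinate $y_1$. This sum is the required $h$.

**Step 3: transferring the score.** Put $\Psi=100\sum_{j\le N}h(\zeta_j)$. By (10), $Eh=0$, so $E\Psi^2\le CKq_0^{2r+2}$.

Let $(\chi,\zeta,Z)$ describe one further independent sinusoid. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) gives

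$$E\{f(U)\Psi\}=100K\,E\{h(\zeta)f(U+Z)\}.$$

Absorbing the shift $Z$ into the density of $G$ turns the right side into $E\{f(U)\Phi(G)\}$, where

$$\Phi(G)=100K\,E_{\chi,\zeta}\big[h(\zeta)\exp\{\langle G,Z\rangle-\|Z\|_F^2/2\}\big].$$

Expand the exponential in Wiener chaos as $\sum_qW_q(G,Z)$. The term $W_q$ is homogeneous of degree $q$ in $Z$, and

$$E_G\{W_q(G,Z)W_q(G,Z')\}=\langle Z,Z'\rangle^q/q!.$$

By (10), the terms with $q\le q_0$ contribute nothing to $\Phi$, except for $W_2=(\langle G,Z\rangle^2-\|Z\|_F^2)/2$. That term contributes

$$100K\vartheta\,E_\chi\{G_1^T\operatorname{Re}(\chi\chi^*)G_1-n\}=\Sigma_G .$$

For the remaining terms, take an independent copy $(\chi',\zeta',Z')$. When $\zeta$ and $\zeta'$ lie in the support of $h$,

$$|\langle Z,Z'\rangle|\le9rq_0\vartheta n\,\{|\varphi(\chi\chi')|+|\varphi(\chi\bar\chi')|\}.$$

Both products of characters have Haar law, and $18\vartheta n\le M$. Orthogonality of the chaoses gives

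$$E(\Phi-\Sigma_G)^2\le CK^2q_0^{2r+2}\sum_{q>q_0}\frac{(rq_0M)^q}{q!}E|\varphi|^q .$$

Finally,

$$E\{f(U)\Sigma_G\}=E\{f(U)\Psi\}+E\{f(U)(\Sigma_G-\Phi)\}.$$

Both terms are at most $C\sqrt J$ in absolute value, which proves (9).

**Step 4: two envelopes.** Fix $V$ with distinct material eigenvalues below $1-\gamma$ and all immaterial eigenvalues equal to one. Take $\beta$ of rank one, with a nonzero component along each material eigenvector. Its envelope then has dimension $u$.

Let $O_\theta$ rotate by $\theta$ in a plane spanned by one material and one immaterial unit vector. The parameters $O_\theta\beta$ and $V_\theta=O_\theta VO_\theta^T$ satisfy (A1) and (A2). Their envelope projection obeys $\|P_\theta-P\|_F=\sqrt2|\sin\theta|$.

If $u\ge2$, choose the material vector orthogonal to $\operatorname{span}(\beta)$, so that the mean does not depend on $\theta$. If $u=1$, let $\beta\to0$ and use continuity in total variation for each fixed covariance. In either case it suffices to compare the errors.

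The law of $U$ is invariant under right multiplication by orthogonal matrices, and the eigenvalues of $V^{-1}V_\theta$ are $1+O(\theta)$. Applying (9) to one column at a time gives

$$\operatorname{TV}(UV^{1/2},UV_\theta^{1/2})\le C|\theta|\sqrt J.$$

Take $\theta=c/\sqrt{1+J}$, with $c$ small enough that this is at most $1/4$. Conditioning both priors on $\vartheta N\le1$ adds at most $0.02$. Under one of the two priors, any estimator therefore errs by at least $|\sin\theta|/\sqrt2$ with probability at least $(1-0.27)/2>1/4$. The approximation of characters in Section 2 gives a parameter value within (A3). ∎

### 7.6 Proof of Theorem 1 and Corollary 1

Write $A=A(S)$. Since $|\varphi|\le1$, for $q\ge4$ we have

$$E|\varphi|^q\le E|\varphi|^4=A/n.$$

Apply Proposition 3 with $q_0=3$ and $M=1+\log(1/A)/(3r)$, noting that $M\le n$. Then

$$1+J\le C\Big(\frac nM+\frac{n}{M^2}Ae^{3rM}\Big)\le\frac{Cn}M .$$

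This proves the lower bound, both in expectation and with probability at least $1/4$.

For the upper bound we use the Balog–Szemerédi–Gowers theorem (Balog and Szemerédi, 1994; Gowers, 1998; Tao and Vu, 2006, Section 2.5). It states that, for an absolute constant $C_1$, every finite subset $S$ of an abelian group has a subset $T$ with

$$|T|\ge(A/2)^{C_1}n,\qquad|T+T|\le(2/A)^{C_1}|T| .$$

Proposition 1 with $m=2$ gives $\Pi(S)\le C(2/A)^{3C_1}$. This proves Theorem 1.

In Corollary 1, Markov's inequality gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. The lower bound in probability gives $2\Rightarrow3$.

Freiman's theorem (Tao and Vu, 2006, Chapter 5) states that a finite subset $T$ of a torsion-free abelian group with $|T+T|\le\sigma|T|$ lies in a progression whose rank and relative size $\prod_i N_i/|T|$ are bounded in terms of $\sigma$. Applied to the set $T$ above, it gives $3\Rightarrow4$.

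Conversely, let $T$ be the part of $S_n$ lying in the progression. Then $|T+T|\le2^D\prod_iN_i$. By Cauchy–Schwarz, $T$ has at least $|T|^4/|T+T|$ solutions of $s_1+s_2=s_3+s_4$. This gives $4\Rightarrow3$. ∎

### 7.7 Proof of Theorem 2

**Lower bound.** We use the Riesz product argument for the inequality of Rudin (1960). Let $B$ be free, and let $z$ be uniform on the unit circle and independent of $\chi$. For $|x|\le1$ we have $e^{tx}\le\cosh t+x\sinh t$. Hence

$$E\exp\Big\{t\sum_{s\in B}\operatorname{Re}z\chi(s)\Big\}\le E\prod_{s\in B}\{\cosh t+\sinh t\operatorname{Re}z\chi(s)\}=(\cosh t)^{|B|}.$$

The equality holds because any other term with nonzero mean would give two disjoint nonempty subsets of equal size and equal sum. The imaginary part has the same law as the real part. It follows that $\|\sum_{s\in B}\chi(s)\|_q\le C\sqrt{q|B|}$. Summing over a partition into $k$ free sets gives

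$$\|\varphi\|_q\le C\sqrt{qk/n}.$$

Take $q_0=\max(3,\lceil\log_2n\rceil)$ and $M=c\sqrt{n/(kq_0)}$, with $c$ small. If $M<1$, the lower bound follows from Theorem 1. Otherwise $q!\ge(q/e)^q$ shows that the $q$th term of the series in Proposition 3 is at most $2^{-q}$. The series is then at most $1/n$, and $1+J\le Cq_0^{2r+2}n/M$. This gives the stated bound.

**Upper bounds.** For nonempty $T\subset S$, let $\lambda(T)$ be the size of its largest free subset. Choose $T$ to maximize $\kappa=|T|/\lambda(T)$, and write $\lambda=\lambda(T)$.

Removing a largest free subset deletes at least a proportion $1/\kappa$ of any remaining set. Repeating this gives $k\le1+\kappa\log n$, so $\kappa\ge ck/\log n$.

Let $B\subset T$ be free and of size $\lambda$. By maximality, every element of $T$ is a combination of the elements of $B$ with coefficients in $\{0,\pm1\}$. Hence $|mT|\le(2m+1)^\lambda$. This is at most $2^{m-1}$ for $m=\lceil C\lambda\log(2\lambda)\rceil$. Proposition 1 gives

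$$\Pi(S)\le\frac{Cn\lambda^2\log^2n}{|T|}=\frac{Cn|T|\log^2n}{\kappa^2}\le C(n/k)^2\log^4n .$$

For the nugget class, divide the circle into $\lceil4\pi\lambda|T|\rceil$ equal arcs. Classify characters by the arcs containing their values on $B$, and choose one character from each nonempty class. This gives $N\le(Cn^2)^\lambda$ characters.

Two characters in the same class differ by at most $1/(2|T|)$ at each site of $T$. Also $|\ell(s)|\le\sup_\chi|\hat\ell(\chi)|$, by Fourier inversion. The hypothesis of Proposition 2 therefore holds with constant 2, and

$$\Pi_{\rm nug}(S)\le Cn(\log n)/\kappa\le C(n/k)\log^2n.\qquad∎$$

### 7.8 Proof of Theorem 3

**(a)** Use grid coordinates. We have $|mS|\le m^dn/\delta$. Proposition 1 with $m=2+\lceil\log(1/\delta)\rceil$ gives the first bound.

By Bernstein's inequality, a polynomial of degree below $N_i$ has a supremum on the unit circle that is at most twice its maximum over the $8N_i$th roots of unity. Apply this in each coordinate. Proposition 2 then holds with $B=2^d$ and $N=8^dn/\delta$, which gives the second bound.

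For random $S$, at most $4n^2$ solutions of $s_1+s_2=s_3+s_4$ have a repeated site. Given three distinct sampled sites, any other specified point is sampled with probability at most $\delta$. Thus

$$EA(S)\le\delta+4/n\le5\delta.$$

Jensen's inequality gives $E\log(1/A(S))\ge\max\{0,\log(1/(5\delta))\}$. Theorem 1 completes the proof.

**(b)** By rational independence, the number of solutions is $(2b^2-b)(2l^3+l)/3$. This gives the bounds on $A(S)$. Proposition 1, with $m=2$ and $T$ a single transect, gives $\Pi(S)\le Cb$.

For the lower bound, a Haar character has the form $\chi(t_a+jv)=e^{i(\phi_a+j\omega)}$, with independent uniform angles $\phi_1,\dots,\phi_b,\omega$. Take $K=lr$ independent characters of this form. Let $\zeta_1,\dots,\zeta_K\in\mathbb C^r$ have independent $N(0,V)$ real and imaginary parts, and put

$$Z_V(s)=\sum_{h\le K}\operatorname{Re}\{\chi_h(s)\zeta_h\}.$$

We claim that $Z_V$ has a Lebesgue density on $\mathbb R^{nr}$. Given all the $\omega_h$ and $\zeta_h$, the transects are independent. The $lr$ values on transect $a$ are a smooth function of its $K=lr$ phases. The columns of the Jacobian are

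$$\big[\operatorname{Re}\{ie^{i(\phi_{ah}+j\omega_h)}\zeta_h\}\big]_{0\le j<l},\qquad h\le K .$$

Unconditionally, these columns are independent. Each lies in any given hyperplane through the origin with probability zero. Indeed, for coefficients $c_j\in\mathbb R^r$ that are not all zero, $\sum_je^{ij\omega}c_j\ne0$ for almost every $\omega$. Given the angles, the corresponding linear functional is then a nondegenerate Gaussian variable.

The Jacobian is therefore nonsingular almost surely. Fubini's theorem and the change-of-variables formula prove the claim.

Now add $\sigma GV^{1/2}$ to $Z_V$, with $G$ an independent standard Gaussian matrix. The result is a mixture of models of the form (1), with nonsingular correlation matrices and response covariance proportional to $V$. Because $Z_V$ has a density, this mixture converges in total variation to the law of $Z_V$ as $\sigma\to0$.

The law of $Z_V$ depends on $V$ only through $2K$ independent $N(0,V)$ vectors. For the pair $V,V_\theta$ of Section 7.5, Pinsker's inequality gives

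$$\operatorname{TV}(Z_V,Z_{V_\theta})\le C|\theta|\sqrt l.$$

Step 4 of that section, with $\theta=c/\sqrt l$, gives a minimax risk of at least $c/l$. Hence $\Pi(S)\ge cb$.

**(c)** The sites are almost surely linearly independent over $\mathbb Q$. Apply part (b) with $l=1$ and $b=n$. ∎
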